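\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\def\EE{\mathbb{E}} \def\RR{\mathbb{R}}
\def\bB{\mathbf{B}} \def\bE{\mathbf{E}} \def\bF{\mathbf{F}} \def\bH{\mathbf{H}}
\def\bM{\mathbf{M}} \def\bO{\mathbf{O}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}}
\def\bT{\mathbf{T}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}} \def\bW{\mathbf{W}}
\def\bX{\mathbf{X}} \def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\bone{\mathbf{1}}
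\def\bxi{\boldsymbol{\xi}} \def\bSigma{\boldsymbol{\Sigma}}
\def\bTheta{\boldsymbol{\Theta}}
\def\cB{\mathcal{B}} \def\cC{\mathcal{C}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}}
\def\cN{\mathcal{N}} \def\cP{\mathcal{P}} \def\cQ{\mathcal{Q}} \def\cS{\mathcal{S}}
\def\cT{\mathcal{T}} \def\cU{\mathcal{U}} \def\cV{\mathcal{V}}
\def\Id{{\operatorname{Id}}} \def\val{\operatorname{val}}
\def\Fro{\mathrm{F}} \def\op{\mathrm{op}}

\title{On a Spectral Characterization of the Bounded Composition Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bounded Composition Property (BCP) of Lovig, Wang, and Fan is a sufficient
condition for universality of Approximate Message Passing (AMP) with
non-separable polynomial non-linearities. It consists of infinitely many joint
bounds on tensor networks, it depends on the coordinate basis, and it has been
verified one class of examples at a time.

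In this work, we determine which tensors have this property, up to negligible
error. A finite family of tensors over $\RR^n$ lies within Frobenius distance
$n^{o(1)}$ of a family with the BCP if and only if every flattening of every
member has bounded normalized spectral moments. We deduce a description of all
Gaussian $L^2$-limits of BCP polynomials. A Lipschitz function is such a limit
exactly when the squared coordinates of its mean are uniformly integrable. A main
tool is a H\"older inequality for tensor networks in the Schatten norms of
flattenings. It holds with constant 1, and we find all exponents in $[2,\infty]$
for which it is valid.
\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) algorithms are iterations whose
high-dimensional behavior can be computed exactly. Given a symmetric random
matrix $\bW \in \RR^{n\times n}$, an initialization $\bu_1=f_0 \in \RR^n$, and
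functions $f_t:\RR^{n\times t}\to\RR^n$, they take the form
\begin{equation}\label{eq:AMP}
\bz_t=\bW\bu_t-\sum_{s<t}b_{ts}\bu_s,\qquad \bu_{t+1}=f_t(\bz_1,\ldots,\bz_t).
\end{equation}
For Gaussian $\bW$, the iterates follow a Gaussian \emph{state evolution}, both
when the $f_t$ act entrywise \cite{BM} and when they are general Lipschitz
functions \cite{BMN,Reeves}. For entrywise functions, the same description is
universal over Wigner matrices \cite{BLM,CL}. Recent work weakens the tail
assumptions \cite{DK}, and treats deterministic matrices \cite{GJKP} and rank-one
quadratic measurements \cite{NLS}.

For non-separable functions, universality can fail. Lovig, Wang, and Fan
\cite{LWF} proved that it holds for polynomials whose coefficient tensors have a
\emph{Bounded Composition Property (BCP)}: every connected network made of these
tensors and of even-order identity tensors must have value $O(n)$. They showed
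that three classes of Lipschitz functions can be approximated by such
polynomials, with a separate argument for each:
\begin{itemize}
\item local functions, by absolute summability of the tensors;
\item entrywise functions composed with generic linear maps, by Weingarten
calculus;
\item spectral denoisers for signals with generic singular vectors, by counting
components of two-colored graphs.
\end{itemize}
These arguments do not reveal what the three classes share, or whether the BCP is
a rare or a common property. We ask:
\begin{center}
\emph{Which tensors, and which non-linearities, can be approximated by ones
having the BCP?}
\end{center}
The following example shows why approximation belongs in the question.

\begin{example}[Fragility of the BCP]\label{ex:fragile}
Let $\bO$ be orthogonal with $\bO\bone=\sqrt n\,\be_1$. Since
$\sum_i(\bO\bone)[i]^4=n^2$, the set $\{\bone,\bO\}$ violates the BCP
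\cite[Example 2.8]{LWF}. The set $\{\bone,\Id\}$ has the same singular values and
satisfies it. So the BCP itself has no spectral description. However, the
offending network vanishes once $\bO$ is replaced by
$\bO-n^{-1/2}\be_1\bone^\top$. This is a change of Frobenius norm 1 in a matrix
of Frobenius norm $\sqrt n$.
\end{example}

It is not clear that such repairs are possible in general. There are infinitely
many networks to control, and each repair alters the tensors from which all of
them are built. We show that they are always possible, unless a single flattening
of a single tensor is too large.

\subsection{Main results}

\begin{enumerate}
\item A finite family of tensors is within distance $n^{o(1)}$ of a family with
the BCP if and only if each member has bounded spectral moments
(Theorem \ref{thm:tensor}). For flattenings of bounded operator norm, any
divergent distance is enough, and a bounded distance is in general not enough.
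\item The Gaussian $L^2$-limits of BCP polynomials are characterized by two tail
conditions on their Hermite coefficients (Theorem \ref{thm:closure}).
\item For Lipschitz functions, only the condition on the mean remains
(Theorem \ref{thm:lipschitz}). No locality, symmetry, or genericity is needed.
Hence every non-degenerate Lipschitz state evolution with uniformly integrable
means is \emph{exactly} the state evolution of a nearby polynomial AMP algorithm
that is universal (Corollary \ref{cor:AMP}).
\end{enumerate}
The first result relies on an inequality that makes no reference to AMP.
\begin{enumerate}
\setcounter{enumi}{3}
\item The value of a 2-connected network of $m$ tensors is at most the product,
over these tensors, of the largest Schatten-$m$ norm of a flattening.
Theorem \ref{thm:holder} gives all valid exponents in $[2,\infty]$, for every
connected graph of minimum degree at least 2.
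\end{enumerate}

The closest predecessor of (4) is the sharp bound of Mingo and Speicher \cite{MS}
for graph sums of matrices in operator norm, which builds on Bai and Silverstein
\cite{BS}. We borrow their idea of reading a graph as a composition of operators.
Operator norms of flattenings are composed in a similar way in \cite{DNY}.
Schatten estimates for directed networks, with exponents carried by operators on
the edges, appear in \cite{Zhao}. Flattenings of Hermite tensors are also used in
regularity lemmas for scalar Gaussian polynomials \cite{Jones}.

To reach Schatten norms, we truncate the singular values of all flattenings of a
tensor at once. With a separate threshold for each flattening, this is the
simultaneous smoothing problem of Drescher and Fawzi \cite{DF}. They treated
non-crossing flattenings, and Collins \cite{Collins} recently disproved their
general conjecture. We need only a single common threshold, for which we give a
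direct proof.

\subsection{Notation and conventions}

Tensors and functions are deterministic and depend on $n$. In a \emph{finite
family}, the number of members and their orders or numbers of arguments do not
depend on $n$. We write $\Id^k \in (\RR^n)^{\otimes k}$ for the diagonal tensor
with unit diagonal, so $\Id^1=\bone$. Lipschitz constants refer to Euclidean
norms and do not depend on $n$.

Let $\bT\in(\RR^n)^{\otimes k}$ with $k\ge2$. A \emph{cut} is a non-empty proper
subset $A$ of the set $[k]$ of legs. The \emph{flattening} $\bT_A$ is the matrix
with rows indexed by the legs in $A$ and columns by the other legs. With
$s_i(\cdot)$ denoting singular values, set for $p\in[2,\infty]$ and $\lambda>0$
\[\|\bT\|_{(p)}=\max_A\big\|(s_i(\bT_A))_i\big\|_{\ell^p},\qquad
\tau_\lambda(\bT)=\max_A\Big(\sum_i(s_i(\bT_A)-\lambda)_+^2\Big)^{1/2}.\]
For a vector, we use the absolute values of its entries in place of singular
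values. Since a one-leg flattening has rank at most $n$, we have
\begin{equation}\label{eq:norms}
\|\bT\|_{(\infty)}\le\|\bT\|_{(p)}\le\|\bT\|_{(2)}=\|\bT\|_\Fro,\qquad
\|\bT\|_{(p)}\le n^{1/p}\|\bT\|_{(\infty)},\qquad
\tau_\lambda(\bT)^2\le\lambda^{2-p}\|\bT\|_{(p)}^p,
\end{equation}
the last for $p<\infty$. The function $\tau_\lambda$ is 1-Lipschitz in
$\|\cdot\|_\Fro$, being a maximum of distances to balls of radius $\lambda$ in
operator norm (or in $\ell^\infty$, for vectors).

\section{Characterization of the BCP}\label{sec:results}

We first recall the objects of \cite{LWF}. A \emph{tensor network} is a loopless
multigraph $G=(\cV,\cE)$ without isolated vertices, with an ordering of the edges
at each vertex $v$ and a label $\bT_v\in(\RR^n)^{\otimes\deg(v)}$. Its value is
\[\val_G=\sum_{(i_e)\in[n]^\cE}\ \prod_{v\in\cV}\bT_v[i_e:e\sim v].\]

\begin{definition}[\cite{LWF}]\label{def:BCP}
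Consider connected bipartite networks with sides $\cV_\Id$ and $\cV_T$, where the
vertices of $\cV_\Id$ have even degree and carry identity tensors, and those of
$\cV_T$ carry tensors from a set $\cT$ of tensors of bounded order. Then $\cT$
satisfies the {\bf BCP} if, for each fixed graph, $|\val_G|=O(n)$ uniformly over
the labels.

A set of polynomials $p:\RR^{n\times t}\to\RR^n$ is {\bf BCP-representable} if,
for some $D$ independent of $n$, its members can be written as
\[p(\bz_{1:t})=\sum_{d=0}^D\ \sum_{\sigma:[d]\to[t]}
\bT^{(\sigma)}[\bz_{\sigma(1)},\ldots,\bz_{\sigma(d)},\,\cdot\,]\]
with all coefficient tensors taken from one set that satisfies the BCP.
\end{definition}

The state evolution of \eqref{eq:AMP} is given recursively by
$\bZ_{1:t}\sim\cN(0,\bSigma_t\otimes\Id_n)$ and
\[\bSigma_{t+1}[r+1,s+1]=\tfrac1n\EE[f_r(\bZ_{1:r})^\top f_s(\bZ_{1:s})]
\quad(0\le r,s\le t),\qquad
b_{t+1,s}=\tfrac1n\EE\operatorname{div}_sf_t(\bZ_{1:t}).\]
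A \emph{Wigner matrix} has independent centered entries on and above the
diagonal, off-diagonal variances $1/n$, and $\EE|\bW[i,j]|^k\le C_kn^{-k/2}$ for
all $k\ge2$.

\begin{theorem}[{\cite[Theorem 2.9]{LWF}}]\label{thm:LWF}
Suppose $\{f_0,\ldots,f_{T-1},\phi_1,\phi_2\}$ is BCP-representable, where
$\phi_1,\phi_2:\RR^{n\times T}\to\RR^n$, and $\lambda_{\min}(\bSigma_T)>c>0$. Set
$\phi=n^{-1}\phi_1^\top\phi_2$. Then for any Wigner matrix,
$\phi(\bz_{1:T})-\EE\phi(\bZ_{1:T})\to0$ almost surely.
\end{theorem}

\subsection{A spectral criterion for tensors}

\begin{definition}
A tensor $\bT$ has {\bf bounded spectral moments} if $\|\bT\|_{(p)}^p=O(n)$ for
every $p\in[2,\infty)$. It is {\bf uniformly integrable} if
$\lim_{\lambda\to\infty}\limsup_{n\to\infty}n^{-1}\tau_\lambda(\bT)^2=0$.
\end{definition}

By \eqref{eq:norms}, the bound $\|\bT\|_{(\infty)}=O(1)$ implies the first
property. The first property implies the second, and also
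$\|\bT\|_{(\infty)}\le n^{o(1)}$. For a vector, the second property is asymptotic
uniform integrability of the squared entries. Our first main result is the
following.

\begin{theorem}\label{thm:tensor}
For a finite family of tensors $\bT_1,\ldots,\bT_J$, the following are
equivalent.
\begin{enumerate}[(a)]
\item Each $\bT_j$ has bounded spectral moments.
\item Some family $\{\tilde\bT_1,\ldots,\tilde\bT_J\}$ satisfies the BCP and has
$\|\tilde\bT_j-\bT_j\|_\Fro\le n^{o(1)}$ for all $j$.
\end{enumerate}
If (a) holds, then for any positive sequence $\omega_n\to\infty$, the family in
(b) can be chosen with all vectors unchanged and with
\[\|\tilde\bT_j-\bT_j\|_\Fro\le\omega_n\|\bT_j\|_{(\infty)}.\]
It then also satisfies Definition \ref{def:BCP} without the restriction to even
degrees.
\end{theorem}

The tensors of interest have Frobenius norm of order $\sqrt n$, so this
perturbation is negligible. Up to such a perturbation, the BCP is a property of
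each tensor separately. For tensors of order at least 2, it is also invariant
under an arbitrary orthogonal change of basis in each leg. By
Example \ref{ex:fragile}, this invariance is false for the BCP itself.

\begin{example}[$\omega_n$ must diverge]
Let $\bv[i]=i/n$. Let $\bO$ be the orthogonal matrix that sends the Gram--Schmidt
basis of the entrywise powers $\bone,\bv,\ldots,\bv^{n-1}$ to
$\be_1,\ldots,\be_n$. Let $\pi_1,\pi_2,\ldots$ be the orthonormal polynomials on
$[0,1]$, and set $\bu_j=\pi_j(\bv)/\sqrt n$. Then $\|\bO\bu_j-\be_j\|_2\to0$ for
fixed $j$. If $\{\bone,\bv,\bO+\bE\}$ satisfies the BCP, then
$\|(\bO+\bE)\pi_j(\bv)\|_4^4=O(n)$, where copies of $\bone$ are used to make
degrees even. Thus $\be_j^\top\bE\bu_j\to-1$ for every $j$. The $\bu_j$ are
asymptotically orthonormal, so $\|\bE\|_\Fro\to\infty$.
\end{example}

\subsection{Limits of BCP polynomials}

Let $\bZ\in\RR^{n\times t}$ have i.i.d.\ $\cN(0,1)$ entries. For
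$\sigma:[d]\to[t]$, let $\bH_\sigma(\bZ)\in(\RR^n)^{\otimes d}$ be the tensor of
Wick products (multivariate Hermite polynomials)
${:}\bZ_{\sigma(1)}[i_1]\cdots\bZ_{\sigma(d)}[i_d]{:}$. A square-integrable
$f:\RR^{n\times t}\to\RR^n$ has \emph{Hermite tensors}
$\hat f^{(\sigma)}=\EE[\bH_\sigma(\bZ)\otimes f(\bZ)]$, and
\begin{equation}\label{eq:hermite}
f(\bZ)=\sum_{d\ge0}\frac1{d!}\sum_{\sigma:[d]\to[t]}
\hat f^{(\sigma)}[\bH_\sigma(\bZ),\,\cdot\,],\qquad
\EE\|f(\bZ)\|_2^2=\sum_{d\ge0}\frac1{d!}\sum_{\sigma:[d]\to[t]}
\|\hat f^{(\sigma)}\|_\Fro^2.
\end{equation}
The term $d=0$ is the mean of $f$. Write $f_{>D}$ for the sum of the terms with
$d>D$. We call a finite family $\cF$ of such functions a {\bf BCP limit} if, for
each $\epsilon>0$, there is a BCP-representable set $\{p_f:f\in\cF\}$ with
$\EE\|f(\bZ)-p_f(\bZ)\|_2^2<\epsilon n$ for all $f$ and all large $n$.

\begin{theorem}\label{thm:closure}
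A finite family $\cF$ is a BCP limit if and only if, for each $f\in\cF$,
\begin{enumerate}[(i)]
\item $\lim_{D\to\infty}\limsup_{n\to\infty}n^{-1}\EE\|f_{>D}(\bZ)\|_2^2=0$, and
\item every Hermite tensor $\hat f^{(\sigma)}$ is uniformly integrable.
\end{enumerate}
\end{theorem}

\subsection{Lipschitz functions}

The notion of \emph{BCP-approximability} in \cite[Definition 2.10]{LWF} has two
parts. Write $\bZ_{\bSigma}\sim\cN(0,\bSigma\otimes\Id_n)$. For all
$C_0,\epsilon>0$, it asks for the following.
\begin{enumerate}[({A}1)]
\item There is one BCP-representable set $\cP$ such that, for all large $n$, each
$f\in\cF$ and each $\bSigma$ with $\|\bSigma\|_\op<C_0$ admit $p\in\cP$ with
$\EE\|f(\bZ_{\bSigma})-p(\bZ_{\bSigma})\|_2^2<\epsilon n$. This $p$ uses only the
input columns that $f$ uses.
\item There is a set $\cQ$ of polynomials such that $\cP\cup\{q_1,q_2\}$ is
BCP-representable for all $q_1,q_2\in\cQ$ of bounded degree. Moreover, if a
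random $\bz$ satisfies
$n^{-1}[q_1(\bz)^\top q_2(\bz)-\EE q_1(\bZ_{\bSigma})^\top q_2(\bZ_{\bSigma})]\to0$
a.s.\ for all such pairs, then
$\limsup_n n^{-1}\|f(\bz)-p(\bz)\|_2^2<\epsilon$ a.s.
\end{enumerate}
(We state (A2) in the form in which it is verified and applied there.) For
Lipschitz functions, (A1) reduces to a condition on the mean.

\begin{theorem}\label{thm:lipschitz}
Let $\cF$ be a finite family of $L$-Lipschitz functions.
\begin{enumerate}[(a)]
\item $\cF$ is a BCP limit if and only if each vector $\EE f(\bZ)$ is uniformly
integrable.
\item $\cF$ satisfies (A1) if and only if, for each $f\in\cF$ and $C_0>0$,
\begin{equation}\label{eq:meanUI}
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{\|\bSigma\|_\op<C_0}
\frac1n\sum_{i=1}^n\big(|\EE f(\bZ_{\bSigma})[i]|-\lambda\big)_+^2=0.
\end{equation}
\end{enumerate}
\end{theorem}

For entrywise functions, Bayati, Lelarge, and Montanari \cite{BLM} used polynomial
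approximants to carry guarantees for Lipschitz AMP over to non-Gaussian matrices.
We obtain such approximants with no structural assumption on the functions.

\begin{corollary}\label{cor:AMP}
Let each $f\in\{f_0,\ldots,f_{T-1},\phi_1,\phi_2\}$ be $L$-Lipschitz with
$\|f(0)\|_2\le L\sqrt n$. Suppose $\lambda_{\min}(\bSigma_T)>c>0$, and the mean
of each of these functions under the state evolution $\bZ_{1:T}$ is uniformly
integrable. Then for each $\epsilon>0$, there are polynomials
$p_0,\ldots,p_{T-1},\psi_1,\psi_2$ of bounded degree such that:
\begin{enumerate}[(a)]
\item For large $n$, $\EE\|f_t-p_t\|_2^2<\epsilon n$ and
$\EE\|\phi_i-\psi_i\|_2^2<\epsilon n$ under $\bZ_{1:T}$.
\item For large $n$, the AMP algorithm defined by $p_0,\ldots,p_{T-1}$ has the
same covariances $\bSigma_1,\ldots,\bSigma_T$.
\item For any Wigner matrix, its iterates satisfy
$\psi(\bz_{1:T})-\EE\psi(\bZ_{1:T})\to0$ a.s., where
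$\psi=n^{-1}\psi_1^\top\psi_2$.
\end{enumerate}
\end{corollary}

The corollary is a statement about the polynomial algorithm. To pass to the
Lipschitz iteration itself, \cite{LWF} uses (A2). We make no claim about that
step, and (A2) is a real additional restriction.

\begin{proposition}\label{prop:A2}
There is a 2-Lipschitz function $f:\RR^n\to[0,1]^n$ that satisfies (A1) and is
not BCP-approximable.
\end{proposition}

\subsection{Examples}

\subsubsection{Odd functions}
An odd Lipschitz function has mean zero, so it satisfies \eqref{eq:meanUI}. This
covers the proximal map of any norm on $\RR^n$. It also covers any fixed number
of compositions of odd Lipschitz activations with deterministic matrices of
bounded operator norm.

\subsubsection{Spectral denoisers with deterministic signals}
Identify $\RR^n$ with $\RR^{M\times N}$, and let $f(\bZ)=g(\bTheta+\bZ)$, where an
$L$-Lipschitz $g$ with $g(0)=0$ acts on singular values. Then $f$ is
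$L$-Lipschitz \cite{ACP}. Suppose $\bTheta$ has bounded entries and its non-zero
singular values are equal, as for a Hadamard matrix. The mean of $f$ is fixed by
every pair of left and right orthogonal transformations that fixes $\bTheta$, so
it equals $a\bTheta$ for a scalar $a$. Comparison with $\bTheta=0$ gives
$|a|\le L$. Thus \eqref{eq:meanUI} holds without random singular vectors.

\subsubsection{Equivariant functions of tensor-valued signals}
Let $n=N^d$, and write indices as $i=(i(1),\ldots,i(d))\in[N]^d$. Let $\Gamma$ be
a loopless $d$-regular multigraph on $[k]$ with a proper edge coloring by $[d]$.
Define
\[\bT_\Gamma[i_1,\ldots,i_k]=N^{-d(k-2)/4}
\prod_{\text{edges }\{a,b\}\text{ of color }c}1\{i_a(c)=i_b(c)\},\]
so that $\|\bT_\Gamma\|_\Fro^2=n$. These tensors represent
$\mathrm{O}(N)^d$-equivariant polynomials. For $d=2$, even cycles give the
alternating tensors of \cite{LWF} for square matrices. For $d=3$, the graph $K_4$
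gives the tetrahedral interaction with the scaling of \cite{CT}.

If $\kappa$ edges cross a cut $A$, then $(\bT_\Gamma)_A$ is a tensor product of
$\kappa$ copies of $\Id_N$ and a matrix of rank one. It has $N^\kappa$ non-zero
singular values, all equal to $N^{(d-\kappa)/2}$. This gives a dichotomy.
\begin{itemize}
\item If $\Gamma$ is $d$-edge-connected, then $\|\bT_\Gamma\|_{(\infty)}=1$. By
Theorem \ref{thm:tensor}, any finite family of such tensors and of entrywise
bounded signals is within distance $\omega_n$ of a family with the BCP.
\item Otherwise $n^{-1}\tau_\lambda(\bT_\Gamma)^2\to1$ for every $\lambda$. Since
tensors with the BCP are uniformly integrable, each of them is at distance at
least $(1-o(1))\sqrt n$ from $\bT_\Gamma$.
\end{itemize}

\section{H\"older's inequality for tensor networks}\label{sec:holder}

Bounds in operator norm give at best $|\val_G|\le n^{1+o(1)}$ for tensors with
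bounded spectral moments. The following inequality removes this loss.

\begin{theorem}\label{thm:holder}
Let $G=(\cV,\cE)$ be connected with all degrees at least 2, and let
$p_v\in[2,\infty]$ for $v\in\cV$. The inequality
\begin{equation}\label{eq:holder}
|\val_G|\le\prod_{v\in\cV}\|\bT_v\|_{(p_v)}
\end{equation}
holds for all $n$ and all labels if and only if
\begin{equation}\label{eq:exponents}
\sum_{v\in\cV}\frac1{p_v}\ge1,\qquad
\sum_{v\in K}\frac1{p_v}\ge\frac12
\quad\text{for every cut vertex $c$ and component $K$ of $G-c$}.
\end{equation}
If \eqref{eq:exponents} fails, then \eqref{eq:holder} fails even with an
additional constant factor independent of $n$.
\end{theorem}

On a cycle, this is H\"older's inequality for the trace of a product of matrices.
On any graph without cut vertices, we may take $p_v=|\cV|$, and identity tensors
give equality. In particular, such a network has value $O(n)$ when its labels have
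bounded spectral moments.

\section{Proof ideas}\label{sec:ideas}

We state here the four main lemmas. Appendix \ref{app:holder} proves
Theorem \ref{thm:holder}, Appendix \ref{app:perturb} proves
Theorem \ref{thm:tensor}, and Appendix \ref{app:poly} proves the results on
functions.

\subsection{Ordering and truncation}

Call $\cS\subseteq\cV$ an \emph{anchor set} of a connected network if, for every
$c\in\cV$, each component of $G-c$ meets $\cS$. The first lemma adapts the
input-output argument of \cite{BS,MS} to tensors.

\begin{lemma}\label{lem:anchor}
If $\cS$ is an anchor set, then
$|\val_G|\le\prod_{v\in\cS}\|\bT_v\|_\Fro\prod_{v\notin\cS}\|\bT_v\|_{(\infty)}$.
\end{lemma}

To interpolate between different anchor sets, we split each tensor according to
the size of its singular values. The difficulty is that truncating one flattening
may enlarge another. It turns out that the large part of one flattening is small
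in every flattening that crosses it, provided that the smaller cuts were
truncated first.

\begin{lemma}\label{lem:truncate}
For each $k$ there is a constant $C_k$ such that, for all
$\bT\in(\RR^n)^{\otimes k}$ and $\lambda>0$, some $\bT'$ satisfies
$\|\bT'\|_{(\infty)}\le C_k\lambda$ and
$\|\bT-\bT'\|_\Fro\le C_k\tau_\lambda(\bT)$.
\end{lemma}

These lemmas give \eqref{eq:holder} up to a power of $\log n$, which the standard
tensor power trick removes.

\subsection{Removing the effect of cut vertices}

After Theorem \ref{thm:holder}, the BCP can fail only on networks where one of the
$\bT_j$ sits at a cut vertex. Each outermost piece of such a network contracts to
a tensor $\bS$, which is fed into some legs of some $\bT_j$. If $\|\bS\|_\Fro$ is
small for all these pieces, then the value of the network is small. If
$\|\bS\|_\Fro$ is large and $\bS$ has at least two legs, then all flattenings of
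$\bS/\|\bS\|_\Fro$ have small operator norm. Directions of this kind, and vectors,
can be removed from $\bT_j$ at little cost.

\begin{lemma}\label{lem:annihilate}
Let $\bT$ have order $k\ge2$, and let $m\ge1$. For each cut $A$, let
$\cU_A\subseteq(\RR^n)^{\otimes A}$ be a subspace of dimension at most $m$, and
let $P_A$ be the orthogonal projection onto $\cU_A\otimes(\RR^n)^{\otimes A^c}$.
Suppose that
\[\|\bS\|_{(\infty)}\le2^{-k-1}m^{-2}\|\bS\|_\Fro
\qquad\text{whenever $|A|\ge2$ and $\bS\in\cU_A$.}\]
Then some $\bX$ satisfies $P_A\bX=0$ for all $A$ and
$\|\bX-\bT\|_\Fro\le3\cdot2^k\sqrt m\,\|\bT\|_{(\infty)}$.
\end{lemma}

The tensors $\bS$ are themselves built from the perturbed tensors. We resolve this
circularity by a fixed point theorem, so the perturbation is not explicit.

\subsection{Hermite tensors of Lipschitz functions}

A Lipschitz condition bounds only the Jacobian. Splitting the Gaussian input into
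two independent halves turns this into a bound on every flattening of every
Hermite tensor other than the mean.

\begin{lemma}\label{lem:hermite}
If $f$ is $L$-Lipschitz and $\sigma:[d]\to[t]$ with $d\ge1$, then
$\|\hat f^{(\sigma)}\|_{(\infty)}\le\sqrt{2^{d-1}(d-1)!}\,L$.
\end{lemma}

\appendix

\section{Bounds for tensor networks}\label{app:holder}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
We order $\cV$ so that each vertex outside $\cS$ has both an earlier and a later
neighbor, as in the $st$-numbering of \cite{LEC}. Start with any order on $\cS$.
Suppose that a set $U\supseteq\cS$ has been ordered with this property, and let
$v\notin U$. For each $c\ne v$, there is a path from $v$ to $U$ that avoids $c$.
By Menger's theorem, $v$ lies on a path between two distinct vertices $a<b$ of $U$
whose interior avoids $U$. Insert the interior vertices directly after $a$, in the
order of the path. The property persists, and we continue until $U=\cV$.

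Now contract the vertices in this order, starting from the scalar 1. After each
step, we hold a tensor indexed by the edges from contracted to uncontracted
vertices. The step at $v$ applies the matrix that $\bT_v$ defines from its earlier
edges to its later edges, tensored with an identity. The operator norm of this
matrix is always at most $\|\bT_v\|_\Fro$. For $v\notin\cS$, it is a flattening
along a cut, so its norm is at most $\|\bT_v\|_{(\infty)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:truncate}]
For $k=1$, clip the entries. For $k\ge2$, start from $\bX=\bT$ and treat all cuts
in order of non-decreasing cardinality. To treat $A$, take a singular value
decomposition $\bX=\sum_as_a\bU_a\otimes\bV_a$, where the
$\bU_a\in(\RR^n)^{\otimes A}$ and the $\bV_a\in(\RR^n)^{\otimes A^c}$ are
orthonormal. Then subtract from $\bX$ the tensor
\[\bR=\sum_{a:\,s_a>2\lambda}s_a\bU_a\otimes\bV_a.\]
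Since $s\le2(s-\lambda)$ for $s>2\lambda$, we have
$\|\bR\|_\Fro\le2\tau_\lambda(\bX)\le2\tau_\lambda(\bT)+2\|\bX-\bT\|_\Fro$. There
are fewer than $2^k$ steps, so the final tensor $\bT'$ obeys the Frobenius bound.

Suppose that before this step, $\|\bX_B\|_\op\le M\lambda$ for all treated cuts
$B$, where $M\ge2$. We show that afterwards this holds with $M+M^2/2$ in place of
$M$, which completes the proof. For the cut $A$ itself, this is clear. Let $B$ be
an earlier cut, so $|B|\le|A|$.

The tensor $\bX-\bR$ arises from $\bX$ by an orthogonal projection on the legs
$A$, and also by one on the legs $A^c$. If $B\cap A=\varnothing$ or $B\subset A$,
one of these acts only on the column legs of $\bX_B$. Then
$\|(\bX-\bR)_B\|_\op\le\|\bX_B\|_\op$. (This nested case is as in \cite{DF}.)

Otherwise, $A\cap B$, $A'=A\setminus B$, and $B'=B\setminus A$ are all non-empty.
Hence $|A'|,|B'|<|A|$, and both $A'$ and $B'$ have been treated. View $\bU_a$ as a
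matrix with row legs $A\cap B$ and column legs $A'$. View $\bV_a$ as a matrix with
row legs $B'$ and column legs $(A\cup B)^c$, a set which may be empty. By
orthonormality,
\[\bX_{A'}\bX_{A'}^\top=\sum_as_a^2\,\bU_a^\top\bU_a,\qquad
\bX_{B'}\bX_{B'}^\top=\sum_as_a^2\,\bV_a\bV_a^\top.\]
Also,
$\bR_B=\sum_{s_a>2\lambda}(\sqrt{s_a}\,\Id\otimes\bV_a)(\sqrt{s_a}\,\bU_a\otimes\Id)$
is a block row times a block column. Using $s_a\le s_a^2/(2\lambda)$ in this sum,
\[\|\bR_B\|_\op\le
\Big\|\sum_{s_a>2\lambda}s_a\bV_a\bV_a^\top\Big\|_\op^{1/2}
\Big\|\sum_{s_a>2\lambda}s_a\bU_a^\top\bU_a\Big\|_\op^{1/2}
\le\frac{\|\bX_{B'}\|_\op\|\bX_{A'}\|_\op}{2\lambda}\le\frac{M^2\lambda}2.
\qedhere\]
\end{proof}

We use the following terms twice. Let $\cC$ be a non-empty set of cut vertices of
a connected graph $G$. A \emph{branch} at $c\in\cC$ is a component of $G-c$. An
\emph{end} is a branch that is minimal under inclusion among the branches at all
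vertices of $\cC$. Every branch contains an end, so there are at least two ends.

An end contains no vertex of $\cC$. Indeed, if a branch at $c$ contains
$c'\in\cC$, then a component of $G-c'$ that avoids $c$ is a smaller branch. Thus
each end is a component of $G-\cC$. It follows that distinct ends are disjoint and
non-adjacent. Each end $K$ has a single neighbor $c(K)\in\cC$.

\begin{proof}[Proof of Theorem \ref{thm:holder}]
\textbf{Necessity.} Identity labels give $\val_G=n$ and
$\|\bT_v\|_{(p_v)}=n^{1/p_v}$. This forces the first condition. For the second,
suppose $d$ edges join $c$ to $K$. Put identity tensors on $K$. Label $c$ by
$n^{-1/2}\Id^d\otimes\be_1\otimes\cdots\otimes\be_1$, with $\Id^d$ on those $d$
edges. Put tensor powers of $\be_1$ elsewhere. The value is $\sqrt n$, and all
labels outside $K$ have Frobenius norm 1. This forces
$\sum_{v\in K}1/p_v\ge1/2$.

\textbf{Sufficiency.} Normalize so that $\|\bT_v\|_{(p_v)}=1$. Below, $C$ depends
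only on $G$. We claim that each $\bT=\bT_v$, with $p=p_v$, is a sum of at most
$2+\log_2n$ tensors $\bY$, each of which satisfies, for some $r\ge1$,
\begin{equation}\label{eq:atom}
\|\bY\|_{(\infty)}\le Cr^{-1/p},\qquad\|\bY\|_\Fro\le Cr^{1/2-1/p}.
\end{equation}
If $p=\infty$, take $\bY=\bT$ and $r=n$. Otherwise let
$\ell=\lceil\log_2n\rceil$ and $\bT^{(0)}=\bT$. For $1\le j\le\ell$, let
$\bT^{(j)}$ be given by Lemma \ref{lem:truncate} with $\lambda=2^{-j/p}$. By
\eqref{eq:norms}, for $0\le j\le\ell$,
\[\|\bT^{(j)}\|_{(\infty)}\le C2^{-j/p},\qquad
\|\bT-\bT^{(j)}\|_\Fro\le C2^{j(1/2-1/p)}.\]
So $\bT^{(j-1)}-\bT^{(j)}$ satisfies \eqref{eq:atom} with $r=2^j$. The remainder
$\bT^{(\ell)}$ satisfies it with $r=2^\ell$, because
$\|\cdot\|_\Fro\le\sqrt n\,\|\cdot\|_{(\infty)}$. This proves the claim.

Expand $\val_G$ by multilinearity, and consider a term with parameters $(r_v)$.
For any anchor set $\cS$, Lemma \ref{lem:anchor} bounds it by
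\begin{equation}\label{eq:term}
C\prod_{v\in\cS}r_v^{1/2}\prod_{v\in\cV}r_v^{-1/p_v}.
\end{equation}
If $G$ has no cut vertex, then any two vertices form an anchor set. Take the
vertices $a,b$ with the two smallest parameters, $r_a\le r_b$. By
\eqref{eq:exponents} and $p_a\ge2$,
\[\prod_vr_v^{1/p_v}\ge r_a^{1/p_a}r_b^{1-1/p_a}\ge(r_ar_b)^{1/2}.\]
If $G$ has cut vertices, let $\cC$ consist of all of them. Form $\cS$ by choosing
in each end a vertex with smallest $r_v$. This is an anchor set, since it has at
least two elements and meets every branch. By \eqref{eq:exponents}, each end $K$
has $\prod_{v\in K}r_v^{1/p_v}\ge\min_{v\in K}r_v^{1/2}$, and the ends are
disjoint. In both cases \eqref{eq:term} is at most $C$. Therefore
\[|\val_G|\le C(2+\log_2n)^{|\cV|}.\]
Apply this bound to the $q$-fold tensor powers of the labels, viewed as tensors of
the same orders over $\RR^{n^q}$. Their norms are still 1, and the value becomes
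$\val_G^q$. Thus $|\val_G|^q\le C(2+q\log_2n)^{|\cV|}$. Letting $q\to\infty$ gives
$|\val_G|\le1$.
\end{proof}

\section{Perturbation to the BCP}\label{app:perturb}

\subsection{Elementary properties}

\begin{lemma}\label{lem:basic}
Let $\cT$ satisfy the BCP. The BCP persists if we add to $\cT$ all leg
permutations and all partial traces of positive order. It also persists if we add
all linear combinations with a bounded number of terms and bounded coefficients.
Moreover, $\sup_{\bT\in\cT}\|\bT\|_{(p)}^p=O(n)$ for each $p\in[2,\infty)$.
\end{lemma}

\begin{proof}
A permutation reorders the edges at a vertex. A partial trace attaches vertices
$\Id^2$ by double edges. Linear combinations are handled by multilinearity.
Finally, $\operatorname{Tr}(\bT_A\bT_A^\top)^q$ and $\sum_i\bv[i]^{2q}$ are values
of networks allowed in Definition \ref{def:BCP}. This gives the last claim for
even $p$. For $2\le p\le2q$, use $s^p\le s^2+s^{2q}$.
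\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:annihilate}]
If $A\cap B=\varnothing$, then $P_A$ and $P_B$ commute. Suppose instead that
$A\ne B$ and $I=A\cap B\ne\varnothing$. Then $I$ is a proper subset of one of
them, say $A$. Take unit tensors $\bS\in\cU_A$ and $\bS'\in\cU_B$. The product of
the projections onto $\bS\otimes(\RR^n)^{\otimes A^c}$ and
$\bS'\otimes(\RR^n)^{\otimes B^c}$ has the same operator norm as the matrix
obtained by contracting $\bS$ with $\bS'$ over $I$. This norm is at most
$\|\bS_I\|_\op\|\bS'\|_\Fro\le2^{-k-1}m^{-2}$. Summing over orthonormal bases
gives $\|P_AP_B\|_\op\le2^{-k-1}$.

Set $\Phi(\bX)=\sum_A\|P_A\bX\|_\Fro$, and consider replacing $\bX$ by
$\bX-P_B\bX$. The term $A=B$ vanishes, and the terms with $A\cap B=\varnothing$ do
not increase. Each of the other terms, fewer than $2^k$ in number, increases by at
most $2^{-k-1}\|P_B\bX\|_\Fro$. So $\Phi$ decreases by at least
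$\frac12\|P_B\bX\|_\Fro$.

It follows that a minimizer $\bX$ of $\|\bX-\bT\|_\Fro+3\Phi(\bX)$ has $P_B\bX=0$
for all $B$. It also has $\|\bX-\bT\|_\Fro\le3\Phi(\bT)$. Finally,
$\|P_A\bT\|_\Fro\le\sqrt m\,\|\bT_A\|_\op$ for each $A$.
\end{proof}

\subsection{Reduction of bipartite networks}

Fix the orders $k_1,\ldots,k_J$. A \emph{pattern} is a connected bipartite graph
as in Definition \ref{def:BCP}, with no parity condition, in which each
$v\in\cV_T$ is assigned an index $j$ with $k_j=\deg(v)$. There are countably many
patterns. Each becomes a network when we supply a tuple of tensors of these
orders.

If a pattern uses only vectors, its value is the sum of the entries of their
entrywise product. This is $O(n)$ for vectors with bounded spectral moments, by
the usual H\"older inequality. We disregard these patterns from now on.

We convert any other pattern into a connected network $G$ with the same value. For
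each $u\in\cV_\Id$, let $\bw$ be the entrywise product of the vectors adjacent to
$u$, with $\bw=\bone$ if there are none. Let $d\ge1$ be the number of its other
edges. Delete these vectors, and replace $u$ by a complete graph on $d$ new
vertices, called \emph{ports}. Each port inherits one of the $d$ edges, so it has
degree $d$. Label one port by the diagonal tensor with diagonal $\bw$, and the
others by $\Id^d$.

Let $\cC$ be the set of cut vertices of $G$ that are not ports. If
$\cC\ne\varnothing$, define ends with respect to $\cC$. The edges between an end
$K$ and $c(K)$ form a cut $A(K)$ of the legs of the tensor at $c(K)$, whose index
we call $j(K)$. Contracting the edges inside $K$ gives a tensor
$\bS_K\in(\RR^n)^{\otimes A(K)}$.

\begin{lemma}\label{lem:ends}
\begin{enumerate}[(a)]
\item If $\cC=\varnothing$, then $G$ has no cut vertex and all its degrees are at
least 2.
\item If an end $K$ has $|A(K)|\ge2$, then
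$\|\bS_K\|_{(\infty)}\le\prod_{v\in K}\|\bT_v\|_{(\infty)}$.
\item If $\cC\ne\varnothing$ and each end is collapsed to one vertex, then these
vertices form an anchor set.
\end{enumerate}
\end{lemma}

\begin{proof}
A port $c$ has exactly one edge $cc'$ to a non-port $c'$, and $\deg(c')\ge2$. The
other neighbors of $c$ are adjacent to each other. Hence:
\begin{itemize}
\item[($*$)] If a port $c$ is a cut vertex or has degree 1, then $cc'$ is a bridge
and $c'\in\cC$.
\end{itemize}
This proves (a).

For (b), we first show that $K$ contains no cut vertex of $G$. Such a vertex $c$
would be a port, and ($*$) would give $c'=c(K)$ with $cc'$ a bridge. But $K$ is
connected and has at least two edges to $c(K)$, so none of these edges is a
bridge. Now split $A(K)$ into two non-empty parts. Attach them to two new vertices
$x,y$, labeled by arbitrary tensors of Frobenius norm 1. In the network on
$K\cup\{x,y\}$, deleting $x$ or $y$ leaves a connected graph. After deleting
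$c\in K$, every other vertex of $K$ still reaches $x$ or $y$, since it reaches
$c(K)$ in $G-c$. So $\{x,y\}$ is an anchor set, and Lemma \ref{lem:anchor}
gives (b).

For (c), there are at least two collapsed vertices. Each has a single neighbor, so
none is a cut vertex. It therefore suffices to take a cut vertex $c$ of $G$ outside
all ends, and to find an end in each component of $G-c$. For $c\in\cC$, these
components are branches. If $c$ is a port, let $K_0$ be the branch at $c'$ that
contains $c$. By ($*$), the graph $G-c$ has two components. One is
$K_0\setminus\{c\}$, which contains an end because $K_0$ does and $c$ lies in
none. The other contains another branch at $c'$.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
If (b) holds, then Lemma \ref{lem:basic} and \eqref{eq:norms} give
$\|\bT_j\|_{(p)}\le O(n^{1/p})+n^{o(1)}$. This is (a).

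Assume (a), and set $k=\max_jk_j$ and
$\Lambda=1+\max_j\|\bT_j\|_{(\infty)}=n^{o(1)}$. We may suppose $k\ge2$. Enumerate
the patterns with $\cC\ne\varnothing$.

\textbf{Step 1: A fixed point for the first $\ell$ patterns.} Let $m$ be the total
number of their ends, and let $h$ be the largest $|\cV_T|$ among them. Set
\[\rho=3\cdot2^k\sqrt m,\qquad\eta=2^{-k-1}m^{-2},\qquad
H=((1+\rho)\Lambda)^h,\qquad\theta=\sqrt m\,H/\eta.\]
Let $\cB$ be the compact convex set of tuples $X=(\bX_1,\ldots,\bX_J)$ with
$\|\bX_j-\bT_j\|_\Fro\le\rho\|\bT_j\|_{(\infty)}$ for all $j$, and with
$\bX_j=\bT_j$ when $k_j=1$. Supply $X\in\cB$ to one of the $\ell$ patterns. Since
$\|\bX_j\|_{(\infty)}\le(1+\rho)\Lambda$, the product of the norms
$\|\cdot\|_{(\infty)}$ over any set of labels of $G$ is at most $H$. By
Lemma \ref{lem:ends}(b), $\|\bS_K(X)\|_{(\infty)}\le H$ whenever $|A(K)|\ge2$.

For each $j$ and each cut $A$ of $[k_j]$, let $\bM_{j,A}(X)$ be the matrix whose
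columns are the tensors $\bS_K(X)$ with $j(K)=j$ and $A(K)=A$. Let $\cU_{j,A}(X)$
be the span of its left singular vectors with singular value larger than $\theta$.
(This is $\{0\}$ if there are no such ends.) This space has dimension at most $m$.
A unit element of it is a combination of the columns whose coefficient vector has
$\ell^2$-norm at most $1/\theta$. So if $|A|\ge2$, its norm
$\|\cdot\|_{(\infty)}$ is at most $\sqrt m\,H/\theta=\eta$. Define
\[\Psi(X)=\Big\{Y\in\cB:\
\big(\bM_{j,A}(X)\bM_{j,A}(X)^\top-\theta^2\Id\big)_+\,(\bY_j)_A=0
\text{ for all }j,A\Big\},\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. The condition says
that the contraction of $\bY_j$ with each element of $\cU_{j,A}(X)$ is zero.

The set $\Psi(X)$ is convex, and it is non-empty by Lemma \ref{lem:annihilate}.
The graph of $\Psi$ is closed, because its defining equations are continuous in
$(X,Y)$. By Kakutani's theorem \cite{Kakutani}, there is $X\in\cB$ with
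$X\in\Psi(X)$.

\textbf{Step 2: Values at the fixed point.} Take one of the $\ell$ patterns, and
collapse each end $K$ to a vertex labeled $\bS_K(X)$. Write
$\bS_K(X)=\bS_K'+\bS_K''$, where $\bS_K'$ is the orthogonal projection onto
$\cU_{j(K),A(K)}(X)$. Then $\|\bS_K''\|_\Fro\le\theta$. The contraction of
$\bS_K'$ with the tensor at $c(K)$ vanishes. So we may replace each $\bS_K(X)$ by
$\bS_K''$, one at a time, without changing the value. Lemmas \ref{lem:ends}(c) and
\ref{lem:anchor} now give
\[|\val_G|\le\theta^mH.\]

\textbf{Step 3: Diagonalization.} For fixed $\ell$, the number $\rho$ is constant
and $\theta^mH=n^{o(1)}$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_\ell$,
the parameters at level $\ell$ satisfy $\rho\le\min(\omega_n,\log n)$ and
$\theta^mH\le n^{1/\ell}$. For $n_\ell\le n<n_{\ell+1}$, let $(\tilde\bT_j)$ be
the fixed point at level $\ell$. For $n<n_1$, let $\tilde\bT_j=\bT_j$.

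Then $\|\tilde\bT_j-\bT_j\|_\Fro\le\min(\omega_n,\log n)\|\bT_j\|_{(\infty)}\le
n^{o(1)}$. Each fixed pattern with $\cC\ne\varnothing$ has
$|\val_G|\le n^{o(1)}$. By \eqref{eq:norms}, the $\tilde\bT_j$ have bounded
spectral moments. So do the diagonal labels of the ports, by the usual H\"older
inequality. For a pattern with $\cC=\varnothing$, Lemma \ref{lem:ends}(a) lets us
apply Theorem \ref{thm:holder} with $p_v=|\cV|$, and this gives $|\val_G|=O(n)$.
\end{proof}

\section{Polynomial approximation}\label{app:poly}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Suppose $p$ is BCP-representable of degree $D$, and
$\EE\|f-p\|_2^2<\epsilon n$. Then $\EE\|f_{>D}\|_2^2<\epsilon n$. The Hermite
tensors of $p$ are the expectations of its derivatives. By Wick's rule, they are
fixed linear combinations of permuted partial traces of its coefficient tensors.
By Lemma \ref{lem:basic}, they are uniformly integrable. By \eqref{eq:hermite},
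\[\tau_\lambda(\hat f^{(\sigma)})\le
\tau_\lambda(\hat p^{(\sigma)})+\sqrt{d!\,\epsilon n}.\]
Since $\epsilon$ is arbitrary, (i) and (ii) are necessary.

Conversely, assume (i) and (ii), and fix $\delta>0$. Choose $D$ such that
$\EE\|f_{>D}\|_2^2<\delta n$ for all $f\in\cF$ and large $n$. Apply
Lemma \ref{lem:truncate}, with a large constant $\lambda$, to the finitely many
tensors $\hat f^{(\sigma)}$ with $d\le D$. The truncated tensors have bounded
spectral moments. Theorem \ref{thm:tensor} moves them by at most $n^{o(1)}$ to a
family $\{\tilde\bT_f^{(\sigma)}\}$ with the BCP. By (ii), we can choose $\lambda$
so that, for large $n$,
\[\sum_{d\le D}\frac1{d!}\sum_\sigma
\|\tilde\bT_f^{(\sigma)}-\hat f^{(\sigma)}\|_\Fro^2<\delta n.\]
Set $p_f(\bz)=\sum_{d\le D}\frac1{d!}\sum_\sigma
\tilde\bT_f^{(\sigma)}[\bH_\sigma(\bz),\,\cdot\,]$. Its Hermite tensors are
obtained by symmetrizing over the $d$ input pairs $(\sigma(a),i_a)$. This
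operation is an orthogonal projection that fixes the Hermite tensors of $f$. Thus
\eqref{eq:hermite} gives $\EE\|f-p_f\|_2^2<2\delta n$.

Expanding the Wick products into monomials, the coefficient tensors of $p_f$ are
fixed linear combinations of partial traces of the $\tilde\bT_f^{(\sigma)}$. So
$\{p_f\}$ is BCP-representable, by Lemma \ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
By convolution with a narrow Gaussian kernel, we may assume that $f$ is smooth
with bounded derivatives of all positive orders. View its input as a vector in
$\RR^{nt}$, and let $\bH_a\in(\RR^{nt})^{\otimes a}$ be the full tensor of Wick
products of degree $a$. By Gaussian integration by parts, $\hat f^{(\sigma)}$ is a
block of $\bF=\EE\nabla^df(\bZ)$. It suffices to bound the flattenings of $\bF$.

The tensor $\bF$ is symmetric in its $d$ input legs. A cut places the output leg
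and $a\ge0$ input legs on one side, and $b+1\ge1$ input legs on the other, where
$a+b=d-1$. Let $\bx\in(\RR^{nt})^{\otimes a}\otimes\RR^n$ and
$\by\in(\RR^{nt})^{\otimes(b+1)}$ have Frobenius norm 1. Let $\bZ',\bZ''$ be
independent copies of $\bZ$. Integrating by parts $a$ times in $\bZ'$ and $b$
times in $\bZ''$ gives
\[2^{-(d-1)/2}\langle\bF,\bx\otimes\by\rangle=
\EE\Big\langle\bx[\bH_a(\bZ'),\,\cdot\,],\
\nabla f\Big(\frac{\bZ'+\bZ''}{\sqrt2}\Big)\,\by[\bH_b(\bZ''),\,\cdot\,]
\Big\rangle.\]
The Jacobian $\nabla f$ has operator norm at most $L$. The two random vectors have
mean squared norms at most $a!$ and $b!$. By Cauchy--Schwarz, the right side is at
most $L\sqrt{a!\,b!}\le L\sqrt{(d-1)!}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lipschitz}]
(a) The Hermite expansion of the gradient gives
$D\,\EE\|f_{>D}\|_2^2\le\EE\|\nabla f\|_\Fro^2\le L^2n$. So condition (i) of
Theorem \ref{thm:closure} holds. Lemma \ref{lem:hermite} gives (ii) for $d\ge1$,
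and only the condition on the mean remains.

(b) Suppose (A1) holds. By Wick's rule and Lemma \ref{lem:basic},
$\|\EE p(\bZ_{\bSigma})\|_4^4=O(n)$ uniformly over $p\in\cP$ and
$\|\bSigma\|_\op<C_0$. For the approximant $p$ of $f$, Jensen's inequality gives
$\|\EE f(\bZ_{\bSigma})-\EE p(\bZ_{\bSigma})\|_2^2<\epsilon n$. By
\eqref{eq:norms}, the left side of \eqref{eq:meanUI} is at most $\epsilon$, for
every $\epsilon>0$.

Conversely, assume \eqref{eq:meanUI}. Discard the input columns on which $f$ does
not depend, and let $t$ be the number that remain. Fix $C_0,\delta>0$, and take a
finite $\delta$-net, in operator norm, inside the set
$\{\bM\in\RR^{t\times t}:\|\bM\|_\op^2<C_0\}$. As $f$ ranges over $\cF$ and $\bM$
over the net, the functions $\bxi\mapsto f(\bxi\bM)$ form a finite Lipschitz
family with uniformly integrable means. By (a), there is a BCP-representable set
$\{p_{f,\bM}\}$ with $\EE\|f(\bxi\bM)-p_{f,\bM}(\bxi)\|_2^2\le\delta^2n$ for
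standard Gaussian $\bxi$ and large $n$.

Given $\bSigma$, choose $\bM$ in the net within $\delta$ of $\bSigma^{1/2}$. Let
$\bB=(\bSigma+\delta^2\Id)^{-1/2}$, let $\bxi'\in\RR^{n\times t}$ be an
independent standard Gaussian, and define
\[p(\bz)=\EE_{\bxi'}\,p_{f,\bM}\big((\bz+\delta\bxi')\bB\big).\]
The matrix $\bxi=(\bZ_{\bSigma}+\delta\bxi')\bB$ is standard Gaussian. Also
$\bxi\bM-\bZ_{\bSigma}=\bxi(\bM-\bB^{-1})+\delta\bxi'$, where
$\|\bM-\bB^{-1}\|_\op\le2\delta$. By Jensen's inequality and the Lipschitz bound,
\[\big(\EE\|f(\bZ_{\bSigma})-p(\bZ_{\bSigma})\|_2^2\big)^{1/2}
\le\big(\EE\|f(\bZ_{\bSigma})-p_{f,\bM}(\bxi)\|_2^2\big)^{1/2}
\le(3L\sqrt t+1)\,\delta\sqrt n.\]
The coefficient tensors of $p$ are linear combinations of partial traces of those
of $p_{f,\bM}$. The coefficients are bounded uniformly in $\bSigma$, because
$\|\bB\|_\op\le1/\delta$. By Lemma \ref{lem:basic}, the set of all these $p$ is
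BCP-representable. Taking $\delta$ small proves (A1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AMP}]
The Lipschitz bounds give $\|\bSigma_T\|_\op=O(1)$. Apply
Theorem \ref{thm:lipschitz}(a) to the functions
$\bxi\mapsto f(\bxi\bSigma_t^{1/2})$, where $t$ is the number of arguments of $f$,
and then substitute $\bxi=\bz\bSigma_t^{-1/2}$. For any $\delta>0$, this yields a
BCP-representable set $\{q_0,\ldots,q_{T-1},\psi_1,\psi_2\}$ with mean squared
errors at most $\delta^2n$ under $\bZ_{1:T}$.

The Gram matrix $\bSigma'=(n^{-1}\EE\,q_r^\top q_s)_{r,s<T}$ is within $O(\delta)$
of $\bSigma_T$. For small $\delta$, let $\bR$ and $\bR'$ be the lower triangular
Cholesky factors of $\bSigma_T$ and $\bSigma'$. Then $\bB=\bR(\bR')^{-1}$ is lower
triangular and within $O(\delta)$ of the identity. Set
$p_r=\sum_{s\le r}\bB[r+1,s+1]\,q_s$, which depends only on $\bz_{1:r}$. Then (a)
holds for small $\delta$.

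The Gram matrix of $p_0,\ldots,p_{T-1}$ under $\bZ_{1:T}$ is
$\bB\bSigma'\bB^\top=\bSigma_T$. So (b) follows by induction on $t$. Part (c)
follows from Lemma \ref{lem:basic} and Theorem \ref{thm:LWF}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A2}]
Let $D_n=\lceil\log n\rceil$. By Tchakaloff's theorem \cite{BT}, some random vector
$\bz$ has the same moments as $\bZ\sim\cN(0,\Id_n)$ up to degree $D_n$, and is
supported on a set $\mathcal X$ of at most $\binom{n+D_n}{D_n}=e^{o(n)}$ points.
Set
\[f(\bx)=\big(1-2\operatorname{dist}(\bx,\mathcal X)/\sqrt n\big)_+\,\bone.\]
This function is 2-Lipschitz, and it satisfies (A1) by
Theorem \ref{thm:lipschitz}. A ball of radius $\sqrt n/2$ has Gaussian measure at
most $(e/4)^{n/2}$, by comparison with its volume. Hence
$\EE\|f(\bZ)\|_2^2=o(n)$, whereas $f(\bz)=\bone$.

Suppose (A1) and (A2) hold with $\epsilon<1/4$ and $C_0=2$. Let $p$ be the
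approximant for $\bSigma=1$. It has bounded degree, so for large $n$,
\begin{equation}\label{eq:psmall}
\EE\|p(\bz)\|_2^2=\EE\|p(\bZ)\|_2^2\le(\epsilon+o(1))\,n.
\end{equation}
If $\{q_1,q_2\}$ is BCP-representable, then $n^{-1}q_1(\bZ)^\top q_2(\bZ)$ has
variance $O(1/n)$ by \cite[Lemma A.4]{LWF}. By Gaussian hypercontractivity, its
fourth central moment is $O(n^{-2})$. For large $n$, its first four moments are
unchanged when $\bZ$ is replaced by $\bz$. By the Borel--Cantelli lemma, $\bz$
satisfies the hypothesis of (A2). Therefore
$\liminf_nn^{-1}\|p(\bz)\|_2^2\ge(1-\sqrt\epsilon)^2>\epsilon$ almost surely. By
Fatou's lemma, this contradicts \eqref{eq:psmall}.
\end{proof}

\end{document}
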